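# A short convergence proof for the stochastic generalized gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Ermoliev–Norkin convergence theorem for the stochastic generalized gradient method with bounded-window averaging and projection on a nonconvex set. The objective and the constraint are generalized differentiable, and the constraint is regular. The gradient estimates are conditionally unbiased with bounded second moments, and the step sizes are square summable but not summable. On almost every bounded trajectory, the cluster points of least objective value are stationary and the limiting objective values fill an interval of stationary values. The proof rests on one observation: near a nonstationary point, both functions satisfy a subgradient inequality of convex type with respect to one fixed nearby point. The squared-distance argument of convex optimization then applies, and neither differential inclusions nor a chain rule along curves are needed.

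**Key words:** stochastic generalized gradient, generalized differentiable function, nonconvex constraint, Fejér monotonicity.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } F(x)=\mathbf E f(x,\theta) \tag{1}$$

subject to

$$x\in X=\{x\in R^n:\ \psi(x)\le 0\}, \tag{2}$$

where $F$ and $\psi$ need not be smooth or convex, and generalized gradients of $F$ are observed with random errors. Motivated by insurance risk control, Ermoliev and Norkin [6, Theorem 5.1] proved almost sure convergence, in the sense recalled in the abstract, of a projected method with gradient averaging. Their argument covers generalized differentiable $F$ and $\psi$, a regular constraint, a compact set $X$ and bounded gradient estimates. It uses exit times, a lemma from [10] that selects an iterate whose gradient is aligned with the accumulated displacement, and a stability analysis of auxiliary trajectories.

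Later proofs of results of this kind pass to continuous time; see Benaïm, Hofbauer and Sorin [1], Duchi and Ruan [5], and Majewski, Miasojedow and Moulines [9]. Davis, Drusvyatskiy, Kakade and Lee [4] allow nonconvex feasible sets, assuming descent along trajectories and density of the noncritical values. Ruszczyński [13] treats generalized differentiable objectives on convex sets, with another averaging rule. Bolte, Le and Pauwels [2] recover and improve results of [6] in the unconstrained case.

This continuous-time route is the simplest one known to us. It has four parts: compactness of the interpolated trajectories, identification of their limits as solutions of a differential inclusion, a chain rule along these solutions, and a level-crossing argument. The proof below keeps only the last part.

The other three are replaced by the argument used for convex problems. There, a feasible point $w$ satisfies $\langle g,x-w\rangle\ge F(x)-F(w)$ for subgradients $g$ at $x$, and $\langle h,x-w\rangle\ge0$ for normals $h$ at $x$. So small projected steps approach $w$ while $F$ stays above $F(w)$ by a fixed margin. We show that for generalized differentiable data the same inequalities hold near any nonstationary point $y$, with a suitable $w$ and with $F(w)$ replaced by a constant smaller than $F(y)$. Decrease of the distance to $w$ then both keeps the iterates near $y$ and forces $F$ to drop.

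Section 2 recalls the class of functions. Section 3 proves a deterministic theorem that tolerates errors. Section 4 reduces the stochastic method to it, and Section 5 contains final comments. The only outside facts used are elementary convexity and compactness, conditional distributions, and almost sure convergence of $L^2$-bounded martingales.

## 2 Generalized differentiable functions

**Definition 2.1** (Norkin [11], see also [10]). *A function $\varphi:R^n\to R$ is generalized differentiable if it is equipped with an upper semicontinuous mapping $\overline\partial\varphi$, with nonempty convex compact values, such that for every $y$*

$$\sup_{g\in\overline\partial\varphi(x)}\big|\varphi(x)-\varphi(y)-\langle g,x-y\rangle\big|=o(\|x-y\|)\quad\text{as }x\to y. \tag{3}$$

Upper semicontinuity means that an open set containing $\overline\partial\varphi(y)$ contains $\overline\partial\varphi(x)$ for all $x$ near $y$. It implies that $\overline\partial\varphi$ has a closed graph and is bounded on bounded sets. Consequently $\varphi$ is continuous, and (3) is equivalent to the sequential formulation in [6, Definition 3.1].

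The vector $g$ in (3) is taken at the moving point $x$, just as in the convex inequality above. The following example shows how this will be used.

**Example 2.1.** Let $\varphi(x)=\min\{x,2x\}$ on $R$, with $\overline\partial\varphi(0)=[1,2]$ and the ordinary derivative elsewhere. Every $g\in\overline\partial\varphi(x)$ satisfies $gx=\varphi(x)$ and $g\ge1$. Although $\varphi$ is concave, each point $w=-t<0$ satisfies $g(x-w)\ge\varphi(x)-\varphi(0)+t$.

## 3 Deterministic generalized gradient method with errors

From now on $F$ and $\psi$ are generalized differentiable, with fixed mappings $\overline\partial F$ and $\overline\partial\psi$, and the constraint is regular:

$$0\notin\overline\partial\psi(x)\quad\text{whenever }\psi(x)=0. \tag{4}$$

For $x\in X$ put

$$N_X(x)=\begin{cases}\{\lambda d:\ \lambda\ge0,\ d\in\overline\partial\psi(x)\},&\psi(x)=0,\\ \{0\},&\psi(x)<0.\end{cases}$$

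By (4), this is a closed convex cone. The sets of stationary points and stationary values are

$$X^*=\{x\in X:\ 0\in\overline\partial F(x)+N_X(x)\},\qquad F^*=F(X^*).$$

We study sequences $x^k\in X$ for which

$$h^k:=x^k-\rho_k(v^k+e^k)-x^{k+1}\in N_X(x^{k+1}), \tag{5}$$

$$v^k\in \operatorname{co}\{g\in\overline\partial F(x):\ \|x-x^k\|\le\delta_k\}, \tag{6}$$

where the step sizes $\rho_k$, the radii $\delta_k$ and the errors $e^k$ satisfy

$$\rho_k\ge0,\qquad \rho_k\to0,\qquad \sum_k\rho_k=\infty, \tag{7}$$

$$\delta_k\to0,\qquad \|x^{k+1}-x^k\|\to0,\qquad \sum_k\rho_ke^k\ \text{converges}. \tag{8}$$

**Remark 3.1.** Several ingredients below are borrowed.

- Decrease of the distance to a better point is the classical argument of Shor, Ermoliev and Polyak (see [14]). Kiwiel [8] uses it for quasiconvex functions. Davis and Drusvyatskiy [3] measure distance to a proximal point for weakly convex functions.
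- The plan of proving a local descent lemma and then examining level crossings is Nurminski's [12], as carried out in [6].
- Absorbing the noise into a shifted sequence is standard; see [6, (41)] and [13, Lemma 4.1].

What we have not met in earlier work is Lemma 3.1 and the resulting proof of Lemma 3.2.

**Theorem 3.1.** *Let $F,\psi$ be generalized differentiable, let (4) hold, and let $\{x^k\}\subset X$ be a bounded sequence satisfying (5)–(8). Denote its set of cluster points by $X'$. Then:*

*(i) every minimizer of $F$ over $X'$ belongs to $X^*$;*

*(ii) the cluster points of $\{F(x^k)\}$ form an interval, possibly a single point, contained in $F^*$;*

*(iii) if $F^*$ contains no interval of positive length, then $X'$ is a connected subset of $X^*$ and $F(x^k)$ converges to a point of $F^*$.*

The proof uses two lemmas. The first concerns only the functions.

**Lemma 3.1.** *Let $y\in X\setminus X^*$. For every sufficiently small $t>0$ there are $\eta>0$ and a point $w$ with $\|w-y\|=t$ such that, whenever $\|x-y\|\le4t$,*

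$$\langle g,x-w\rangle\ge F(x)-F(y)+3\eta\quad\text{for all }g\in\overline\partial F(x), \tag{9}$$

$$\langle d,x-w\rangle\ge\psi(x)+3\eta\quad\text{for all }d\in\overline\partial\psi(x). \tag{10}$$

**Proof.** Let $K=\overline\partial F(y)$ if $\psi(y)<0$, and $K=\operatorname{co}\big(\overline\partial F(y)\cup\overline\partial\psi(y)\big)$ if $\psi(y)=0$. Then $0\notin K$. In the first case this is the assumption $y\notin X^*$. In the second, a relation $\alpha g+(1-\alpha)d=0$ with $\alpha\in[0,1]$ would contradict (4) if $\alpha=0$, and would give $y\in X^*$ if $\alpha>0$.

Since $K$ is convex and compact, there are a unit vector $p$ and $\nu>0$ with $\langle q,p\rangle>2\nu$ for all $q\in K$. Put

$$w=y-tp,\qquad \eta=\nu t/3 .$$

For small $t$, all $x$ with $\|x-y\|\le4t$ and all $g\in\overline\partial F(x)$, upper semicontinuity and (3) give

$$\langle g,p\rangle\ge2\nu,\qquad \langle g,x-y\rangle\ge F(x)-F(y)-\nu t .$$

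Adding $t$ times the first inequality to the second yields (9).

If $\psi(y)=0$, the same argument applied to $\psi$ yields (10). If $\psi(y)<0$, then as $t\to0$ the left side of (10) tends uniformly to $0$ and the right side tends uniformly to $\psi(y)$. So (10) again holds for small $t$. □

**Corollary 3.1.** *The set $X^*$ is closed.*

**Proof.** Let $y\in X\setminus X^*$, and let $x\in X$ be close to $y$. By (9) and (10), $\langle g+h,x-w\rangle>0$ for all $g\in\overline\partial F(x)$ and $h\in N_X(x)$. Hence $x\notin X^*$. □

**Lemma 3.2.** *Assume (5)–(8). Let a subsequence $x^{k_s}$ converge to $y\notin X^*$, and let $\epsilon>0$. Then there are $\eta>0$ and, for all large $s$, indices $l_s>k_s$ such that*

$$F(x^{l_s})<F(y)-\eta,\qquad \|x^k-y\|\le\epsilon\quad\text{for }k_s\le k<l_s .$$

**Proof.** Take $t\le\epsilon/4$, $w$ and $\eta$ from Lemma 3.1. Let $B$ be the closed ball of radius $4t$ about $y$, and let $L$ bound $\overline\partial F$ and $\overline\partial\psi$ on $B$. Put $z^k=x^k-\sum_{j\ge k}\rho_je^j$. Then $z^k-x^k\to0$, and (5) becomes

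$$z^{k+1}+h^k=z^k-\rho_kv^k. \tag{11}$$

Choose $\delta\in(0,t/2]$ so that $2L\delta\le\eta/2$ and the values of $F$ at points of $B$ within distance $\delta$ of each other differ by at most $\eta/2$. Choose $k_0$ so that for $k\ge k_0$ we have $L^2\rho_k\le\eta$ and each of $\delta_k$, $\|z^k-x^k\|$, $\|x^{k+1}-x^k\|$ is at most $\delta$.

Consider an index $k\ge k_0$ for which

$$\|z^k-w\|\le2t,\qquad F(x^k)\ge F(y)-\eta. \tag{12}$$

Any $x$ with $\|x-x^k\|\le\delta$ lies within $2\delta\le t$ of $z^k$, and hence in $B$. For such $x$ and $g\in\overline\partial F(x)$, inequality (9) gives

$$\langle g,z^k-w\rangle\ge F(x)-F(y)+3\eta-2L\delta\ge F(x^k)-F(y)+2\eta\ge\eta .$$

By (6), therefore, $\langle v^k,z^k-w\rangle\ge\eta$ and $\|v^k\|\le L$.

The point $x^{k+1}$ also lies in $B$. If $h^k\ne0$, then $\psi(x^{k+1})=0$ and $h^k$ is a positive multiple of some $d\in\overline\partial\psi(x^{k+1})$. By (10), $\langle d,z^{k+1}-w\rangle\ge3\eta-L\delta>0$. Thus $\langle h^k,z^{k+1}-w\rangle\ge0$ in all cases, and (11) gives

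$$\begin{aligned}\|z^{k+1}-w\|^2&\le\|z^{k+1}+h^k-w\|^2=\|z^k-\rho_kv^k-w\|^2\\&\le\|z^k-w\|^2-2\eta\rho_k+L^2\rho_k^2\le\|z^k-w\|^2-\eta\rho_k .\end{aligned} \tag{13}$$

Since $\|z^{k_s}-w\|\to t$ and $F(x^{k_s})\to F(y)$, condition (12) holds at $k=k_s\ge k_0$ for all large $s$. Let $l_s\le\infty$ be the first index after $k_s$ at which $F(x^k)<F(y)-\eta$. By induction, (12) and (13) hold for $k_s\le k<l_s$. For these indices $x^k\in B$, and summing (13) gives

$$\eta\sum_{k_s\le k<l_s}\rho_k\le4t^2 .$$

By (7), $l_s$ is finite. □

**Proof of Theorem 3.1.**

$1^0$. The set $X'\subset X$ is nonempty and compact. It is also connected. Otherwise it would split into two nonempty compact sets at some distance $3\sigma>0$. All late iterates would lie within $\sigma$ of one of them, and both would be approached infinitely often. This is impossible once the steps are shorter than $\sigma$. Hence the set of cluster points of $\{F(x^k)\}$, which is $F(X')$, is the interval $[a,b]$ with $a=\liminf F(x^k)$ and $b=\limsup F(x^k)$.

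$2^0$. If $y\in X'\setminus X^*$, Lemma 3.2 gives $a\le F(y)-\eta<F(y)$. This proves (i).

$3^0$. Let $a<c<c'<b$. Choose $j_s\to\infty$ with $F(x^{j_s})>c'$, and let $k_s$ be the last index before $j_s$ with $F(x^{k_s})\le c$. Since $c>a$, this index exists for large $s$ and tends to infinity. By construction,

$$F(x^{k_s})\le c<F(x^k)\quad\text{for }k_s<k\le j_s. \tag{14}$$

Passing to a subsequence, assume $x^{k_s}\to y$. Then $x^{k_s+1}\to y$ as well, so $F(y)=c$.

Suppose $y\notin X^*$. Apply Lemma 3.2 with $\epsilon$ so small that $F<c'$ on the closed $\epsilon$-ball about $y$. The point $x^{j_s}$ is outside this ball, so $k_s<l_s\le j_s$. But $F(x^{l_s})<c$, contrary to (14). Hence $y\in X'\cap X^*$.

Thus $F(X'\cap X^*)$ contains $(a,b)$. It contains $a$ by $2^0$, and it is compact by Corollary 3.1. So it equals $[a,b]$, which proves (ii).

$4^0$. If $F^*$ contains no interval of positive length, (ii) gives $a=b\in F^*$. Every point of $X'$ then minimizes $F$ over $X'$, and (iii) follows from (i) and $1^0$. □

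## 4 Stochastic generalized gradient method

Starting from $x^0\in X$, the method averages the latest gradient estimates $\xi^i$, makes a step, and returns to $X$:

$$\bar\xi^k=\frac1{n_k}\sum_{i=r_k}^k\xi^i,\qquad u^k=x^k-\rho_k\bar\xi^k, \tag{15}$$

$$x^{k+1}\in X,\qquad u^k-x^{k+1}\in N_X(x^{k+1}),\qquad\|u^k-x^{k+1}\|\le\|u^k-x^k\|. \tag{16}$$

The integers $0\le r_k\le k$ and the numbers $\rho_k\ge0$ are deterministic, and

$$n_k=k+1-r_k\le m,\qquad\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty. \tag{17}$$

Let $\{\mathcal F_k\}$ be any increasing family of $\sigma$-fields such that $x^k$ is $\mathcal F_k$-measurable. We assume that, for a constant $C$,

$$g^i:=\mathbf E\{\xi^i\mid\mathcal F_i\}\in\overline\partial F(x^i)\ \text{ a.s.},\qquad\mathbf E\|\xi^i\|^2\le C^2. \tag{18}$$

**Remark 4.1.** Any point of $X$ nearest to $u^k$ satisfies (16). Indeed, putting $x=w$ in (9) and (10) gives $F(w)<F(y)$ and $\psi(w)<0$. So every minimizer of a generalized differentiable function on $X$ is stationary. Apply this to the function $\frac12\|x-u^k\|^2$ with its ordinary gradient.

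**Theorem 4.1.** *Let $F,\psi$ be generalized differentiable, let (4) hold, and let the random sequence $\{x^k\}$ satisfy (15)–(18). Then assertions (i)–(iii) of Theorem 3.1 hold for almost every trajectory that is bounded. In particular, they hold with probability one if $X$ is compact.*

Theorem 5.1 of [6] is the case of compact $X$, $\mathcal F_k=\sigma(x^0,\dots,x^k)$ and $\|\xi^i\|\le C$; see Remark 4.2.

**Proof.** Condition (7) follows from (17). We verify (5), (6) and (8), almost surely, for

$$v^k=\frac1{n_k}\sum_{i=r_k}^kg^i,\qquad e^k=\mathbf E\{\bar\xi^k-v^k\mid\mathcal F_{k+1}\},\qquad\delta_k=\max_{r_k\le i\le k}\|x^i-x^k\| .$$

Inclusion (6) is immediate from (18).

$1^0$. By (16), $\|x^{k+1}-x^k\|\le2\rho_k\|\bar\xi^k\|$. Also $\mathbf E\sum_k\rho_k^2\|\bar\xi^k\|^2\le C^2\sum_k\rho_k^2<\infty$. Hence $\|x^{k+1}-x^k\|\to0$ a.s., and $\delta_k\to0$ a.s. because $n_k\le m$.

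$2^0$. The vector $u^k-x^{k+1}$ is integrable, since its norm is at most $\rho_k\|\bar\xi^k\|$. The vectors $x^k$, $x^{k+1}$ and $v^k$ are $\mathcal F_{k+1}$-measurable, so

$$\mathbf E\{u^k-x^{k+1}\mid\mathcal F_{k+1}\}=x^k-\rho_k(v^k+e^k)-x^{k+1}.$$

The graph of $N_X$ is a countable union of compact sets, hence Borel. By (16), the conditional distribution of $u^k-x^{k+1}$ given $\mathcal F_{k+1}$ is therefore a.s. concentrated on $N_X(x^{k+1})$ (see [7, Chapter 6]). This set is closed and convex, so it contains the mean of that distribution. This proves (5).

$3^0$. The vector $e^k$ is $\mathcal F_{k+1}$-measurable, and $\mathbf E\|e^k\|^2\le4C^2$. For $k\ge m$ we have $\mathbf E\{e^k\mid\mathcal F_{k+1-m}\}=0$ by (18), because every index $i$ in the average satisfies $i\ge k+1-m$. Thus, as $k\ge m$ runs through one residue class modulo $m$, the terms $\rho_ke^k$ are martingale differences with summable second moments. Their partial sums form an $L^2$-bounded martingale, which converges a.s. [7, Chapter 7]. Adding the $m$ series shows that $\sum_k\rho_ke^k$ converges a.s.

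Theorem 3.1 now applies to almost every bounded trajectory. □

**Remark 4.2.** Two of our hypotheses are not written in the statement of [6, Theorem 5.1] but are used in its proof. Compactness of $X$ appears in step $1^0$ of the proof of Theorem 4.1 there. The distance inequality in our (16) appears directly after formula (16) there. Neither can simply be omitted, even with exact gradients and $m=1$.

- For $F(x)=e^x$ and $\psi(x)=x$, the iterates tend to $-\infty$ and $F(x^k)\to0$, while $F^*$ is empty.
- For $F(x)=x$, $\psi(x)=\big||x|-2\big|-1$ and $\rho_k\le2$, the sequence $x^k=(-1)^k$ satisfies both inclusions in (16). Its lowest cluster point, $-1$, is not stationary.

**Remark 4.3.** If each $\xi^k$ is $\mathcal F_{k+1}$-measurable, then $e^k=\bar\xi^k-v^k$ and step $2^0$ is unnecessary. That step is included because [6] conditions only on the iterates, and a projected iterate need not determine the estimate that produced it.

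## 5 Concluding remarks

The expansion (3) is used at a single base point, the nonstationary cluster point $y$. This is why no chain rule along curves is required. The constraint enters the descent estimate only through the sign of $\langle h^k,z^{k+1}-w\rangle$, so its multipliers need no bound. Averaging passes through the estimate because (9) is affine in $g$.

The deterministic result [6, Theorem 4.1] is the case $e^k=0$, $\delta_k=0$ of Theorem 3.1, since the projection rule then gives $\|x^{k+1}-x^k\|\le2\rho_k\|v^k\|\to0$. In the stochastic case, bounded second moments replace bounded estimates for every bounded averaging window; [6, Remark 5.2] mentions such a relaxation only without averaging.

The argument gives no rate of convergence. It also relies on (3), so it does not cover the wider class of path-differentiable functions that the continuous-time method reaches in [2].

## References

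[1] Benaïm M., Hofbauer J. and Sorin S. (2005), Stochastic approximations and differential inclusions, *SIAM J. Control Optim.*, Vol. 44, pp. 328–348.

[2] Bolte J., Le T. and Pauwels E. (2023), Subgradient sampling for nonsmooth nonconvex minimization, *SIAM J. Optim.*, Vol. 33; arXiv:2202.13744.

[3] Davis D. and Drusvyatskiy D. (2019), Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, Vol. 29, pp. 207–239.

[4] Davis D., Drusvyatskiy D., Kakade S. and Lee J.D. (2020), Stochastic subgradient method converges on tame functions, *Found. Comput. Math.*, Vol. 20, pp. 119–154.

[5] Duchi J.C. and Ruan F. (2018), Stochastic methods for composite and weakly convex optimization problems, *SIAM J. Optim.*, Vol. 28, pp. 3229–3259.

[6] Ermoliev Yu.M. and Norkin V.I. (1997), Stochastic generalized gradient method with application to insurance risk management, Interim Report IR-97-021, IIASA, Laxenburg. See also *Cybernetics and Systems Analysis*, Vol. 34 (1998), pp. 196–215. Numbering follows the report.

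[7] Kallenberg O. (2002), *Foundations of Modern Probability*, 2nd ed., Springer, New York.

[8] Kiwiel K.C. (2001), Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, Vol. 90, pp. 1–25.

[9] Majewski S., Miasojedow B. and Moulines E. (2018), Analysis of nonsmooth stochastic approximation: the differential inclusion approach, arXiv:1805.01916.

[10] Mikhalevich V.S., Gupal A.M. and Norkin V.I. (1987), *Methods of Nonconvex Optimization*, Nauka, Moscow (in Russian; cited after [6]).

[11] Norkin V.I. (1980), Generalized-differentiable functions, *Cybernetics*, Vol. 16, pp. 10–12.

[12] Nurminski E.A. (1979), *Numerical Methods for Solving Deterministic and Stochastic Minimax Problems*, Naukova Dumka, Kiev (in Russian; cited after [6]).

[13] Ruszczyński A. (2020), Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization, *Optim. Lett.*, Vol. 14; arXiv:1912.07580.

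[14] Shor N.Z. (1985), *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin.
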